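\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathpazo}

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\Pbar}{\bar{\mathcal{P}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{{\bf When Does GRPO Select the Best Answer?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a question with two answers and deterministic rewards, \citet{vy} showed that Group Relative Policy Optimisation (GRPO) gives the better answer a stationary probability of at least $1-\beta$ for groups of size $G=2$, and at least $1/(1+\beta^2)$ as $G\to\infty$. Here $\beta$ is the regularisation constant, and the bounds hold however unlikely the answer is under the reference policy. This note determines how far such guarantees extend.

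For arbitrary deterministic rewards, the best possible guarantee is exactly $(1-\beta\sqrt{G-1})_+^{1/(G-1)}$. At $\beta=0.04$, it exceeds $0.98$ for $G=625$ and is zero for $G=626$. We also find the exact worst case for each number $k$ of reward values and each reference probability. The critical value of $\beta$ falls from $\sqrt{G-1}$ for $k=2$ to about $\sqrt{\log G/G}$ for $k=3$, and each further value iterates the logarithm.

For two answers with stochastic rewards, one of which wins every comparison, we again find the exact worst case. It is strictly decreasing in $G$. If that answer loses a fraction of comparisons above a threshold asymptotic to $0.63\ldots/G$, no choice of $\beta$ gives a guarantee. Finally, no continuous normalisation with the same mean-square budget improves on the exact worst cases, while simple discontinuous ones do.
\end{abstract}

\section{Introduction}

GRPO \citep{shao} trains a policy by sampling a group of outputs for a question, standardising their rewards within the group, and penalising departures from a reference policy. One hopes that it will favour the best answer even when the reference policy almost never produces it. \citet{vy} proved a guarantee of this kind for binary questions. It is a distinctive property of GRPO: under logarithmic pooling with fixed rewards, the probability of an answer tends to zero with its reference probability. We ask for which rewards and group sizes the property holds.

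{\bf Stationary policies} Fix a question with finitely many outputs and a reference policy $\pi_\rf$ of full support. Each output has a reward distribution. Given a policy $\pi$, draw $G\ge2$ independent output--reward pairs $(o_i,r_i)$, and set
$$
A_i=\frac{r_i-\mathrm{mean}(r_1,\ldots,r_G)}{\mathrm{std}(r_1,\ldots,r_G)},\qquad \PG(o\mid\pi)=\E[A_1\mid o_1=o].
$$
The variance is computed with divisor $G$, and $0/0=0$. Advantages sum to zero, so $\sum_o\pi(o)\PG(o\mid\pi)=0$. The stationarity condition of \citet{vy} therefore reads
\begin{equation}
\left(1-\frac{\PG(o\mid\pi)}{\beta}\right)\pi(o)=\pi_\rf(o)\quad\hbox{for every output }o,
\label{equ:stat}
\end{equation}
where $\beta>0$ is the regularisation constant.

{\bf Reference-free guarantees} For answers $a$ and $b$ with independent rewards $r_a$ and $r_b$, the \emph{margin} of $a$ is $\gamma=\mathbb{P}[r_a>r_b]-\mathbb{P}[r_a<r_b]$. When these are the only answers and $\gamma>0$, \citet{vy} obtained
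\begin{equation}
\pi(a)\ge1-\frac{\beta}{\gamma}\quad(G=2),\qquad\qquad \pi(a)\ge\frac1{1+\beta^2}\quad(G\to\infty),
\label{equ:vy}
\end{equation}
the second bound being derived for deterministic rewards. We call a positive lower bound on $\pi(a)$ that does not involve $\pi_\rf$ a \emph{reference-free guarantee}. The two bounds suggest that larger groups give stronger guarantees. We show that, once rewards can take three values, sufficiently large groups give none.

\subsection{Related work}

\paragraph{Two-valued rewards} The closest results are the bounds (\ref{equ:vy}). \citet{mroueh} proves that the success probability is amplified at fixed points, for binary rewards, population normalisation and a direct KL penalty. \citet{bay} give the exact expected update for binary rewards at finite $G$, and the case $k=2$ of our Theorem~\ref{thm:det} follows from their formula and (\ref{equ:stat}). \citet{gao} compute finite-group fixed points for rewards that depend on the rest of the group. Our rewards have no such dependence.

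\paragraph{Outlying rewards} \citet{niu} observe that an extreme score can collapse the other advantages in its group, and they advocate relative rewards. Rank-based shaping is also standard in evolution strategies \citep{wierstra}. Our examples use this outlier mechanism. Our contribution is to determine its exact worst-case effect on stationary policies, where the frequency of outliers is itself set by the policy.

\paragraph{Classical tools} Lemma~\ref{lem:z} is a variant of the bounds on standardised order statistics of \citet{samuelson} and \citet{hawkins}. The domination of very heavy-tailed sums by their largest term goes back to \citet{darling}. The recursion behind Theorem~\ref{thm:logs} resembles the one for minimising collisions in \citet{tay}. The proof of Theorem~\ref{thm:noise} uses the exponential-race representation of Luce's choice rule \citep{yellott}.

\subsection{Summary of findings}

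\begin{itemize}
\item For deterministic rewards, we find the exact worst-case probability of the best answer for every $G$, $\beta$, reference probability and number of reward values (Theorem~\ref{thm:det}). With no limit on that number, a reference-free guarantee exists if and only if $\beta\sqrt{G-1}<1$.

\item Few reward values are needed to approach this worst case. About $\log^*G$ of them are necessary and sufficient to come within a factor of four of its critical $\beta$ (Theorem~\ref{thm:logs}).

\item For binary questions with stochastic rewards and margin one, we find the exact worst case, and $G=2$ is the best group size (Theorem~\ref{thm:noise}). For every margin, we find the critical $\beta$ (Theorem~\ref{thm:margin}).

\item Among continuous advantage rules with mean square at most one, GRPO already has the best worst case (Theorem~\ref{thm:rules}). Two discontinuous rules retain a guarantee at every group size.
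\end{itemize}

\subsection{Additional assumptions}

We call $\pi$ \emph{stationary} if it solves (\ref{equ:stat}). This is the first-order condition from which (\ref{equ:vy}) was obtained. It treats policies as unrestricted distributions and omits clipping. We make no claim about the speed of training.

Throughout, $n=G-1$, the answer of interest is $a$, and $\rho=\pi_\rf(a)\in(0,1)$. Outputs with the same deterministic reward are merged, which preserves (\ref{equ:stat}). Logarithms are natural, $\log^{(j)}$ is the $j$-fold iterate, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$.

\section{The worst-case stationary policies}

We first reduce the problem to bounding the expected advantage of $a$. We then treat deterministic and stochastic rewards in turn. The proofs are in the appendices.

\subsection{The expected advantage}
\label{sec:reduction}

Define the strictly increasing functions
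$$
\phi(x)=\sqrt{\frac{x}{G-x}}\quad(0\le x\le n),\qquad B(u)=\E[\phi(K)],\ \ K\sim\mathrm{Bin}(n,u)\quad(0\le u\le1).
$$
If a group has two reward values and $m$ members have the lower one, every other member has advantage $\phi(m)$. Such groups are extremal in the following sense.

\begin{lemma}
\label{lem:z}
The advantage $A_1$ is nondecreasing in $r_1$, and $|A_1|\le\sqrt n$. Moreover:
\begin{itemize}
\item[(i)] If the rewards are not all equal, $r_1$ is maximal, and exactly $m$ rewards are minimal, then $A_1\ge\phi(m)\ge1/\sqrt n$.
\item[(ii)] If exactly $m$ rewards exceed $r_1$, then $A_1\ge-\phi(m)$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:basic} proves the lemma and shows that stationary policies exist.

Let $H$ be continuous and strictly decreasing on $[0,1]$, with $H(1)=0$. The equation
\begin{equation}
\beta\left(1-\frac{\rho}{p}\right)=H(p)
\label{equ:root}
\end{equation}
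has a unique root $p=w(\rho)$ in $(\rho,1)$, and this root increases with $\rho$. If $\PG(a\mid\pi)\ge H(\pi(a))$ for all $\pi$, then (\ref{equ:stat}) gives $\pi(a)\ge w(\rho)$ at every stationary policy. As $\rho\downarrow0$, the root tends to $H^{-1}(\beta)>0$ if $\beta<H(0)$, and to zero otherwise. Our task is to identify the sharp function $H$.

\subsection{Deterministic rewards}

Let $a$ be the answer with the highest reward. For $0\le x\le y\le1$, put $C(x,y)=y^nB(1-x/y)$, with $C(0,0)=0$. Define
\begin{equation}
H_k(p)=\min_{p=F_1\le F_2\le\cdots\le F_k=1}\ \sum_{l=2}^kC(F_{l-1},F_l)\quad(k\ge2),\qquad H_\infty(p)=\frac{1-p^n}{\sqrt n}.
\label{equ:Hk}
\end{equation}
Let $w_k(\rho)$ be the root of (\ref{equ:root}) for $H=H_k$.

\begin{theorem}
\label{thm:det}
Let $G\ge2$, $\beta>0$, $\rho\in(0,1)$ and $2\le k\le\infty$. Consider questions with deterministic rewards, at most $k$ reward values, and $\pi_\rf(a)=\rho$. Every stationary policy of every such question satisfies $\pi(a)\ge w_k(\rho)$. For every $\delta>0$, there is such a question in which every stationary policy satisfies $\pi(a)\le w_k(\rho)+\delta$.
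\end{theorem}

The extremal rewards are $-L,-L^2,\ldots,-L^k$ with $L$ large. The worst reward in a group then determines its standard deviation, and all better answers receive almost the same advantage. A larger group is more likely to contain a very bad answer that hides the differences among the good ones. Appendix~\ref{app:det} contains the proofs for this subsection.

\paragraph{Any number of reward values} Put $c=\beta\sqrt{G-1}$. Then $w_\infty(\rho)$ is the positive root of
\begin{equation}
p^G+(c-1)p=c\rho.
\label{equ:poly}
\end{equation}
For $G=2$, this is the quadratic solved by \citet{vy} with $\gamma=1$. For general $G$, the best possible bound that is independent of the reference policy is
\begin{equation}
\pi(a)\ge\left(1-\beta\sqrt{G-1}\right)_+^{1/(G-1)}.
\label{equ:floor}
\end{equation}
The right-hand side is zero as soon as $G\ge1+1/\beta^2$. When $c>1$, (\ref{equ:poly}) gives $w_\infty(\rho)\le\rho c/(c-1)$. Thus, in the worst case, GRPO raises the probability of the best answer only by a bounded factor, and this factor tends to one as $G$ grows.

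\paragraph{A fixed number of reward values} With $k$ values, a reference-free guarantee exists exactly when $\beta<\beta_k$, where $\beta_k=H_k(0)$. The two extremes are $\beta_2=\sqrt n$ and $\beta_\infty=1/\sqrt n$.

\begin{theorem}
\label{thm:logs}
Let $b_k=\beta_k\sqrt n$. Then $b_2=n$, and $|b_{k+1}-\sqrt{\log b_k}|\le2$ for all $G\ge2$ and $k\ge2$. In particular, as $G\to\infty$,
$$
\beta_3\sim\sqrt{\frac{\log G}{G}},\qquad\qquad\beta_k\sim\sqrt{\frac{\log^{(k-2)}G}{2G}}\quad\hbox{for each fixed }k\ge4.
$$
The least $k$ for which $\beta_k\le4\beta_\infty$ is $\log^*G+O(1)$.
\end{theorem}

\paragraph{Three answers} Rewards of polynomial size already show the effect. Take a correct answer with reward $1$, an incorrect answer with reward $0$, and a penalised answer with reward $-R$.

\begin{proposition}
\label{prop:three}
Let $\beta\le1$ and $R\ge80/\beta^2$, and give the penalised answer reference probability $1/4$. There is an absolute constant $C_0$ such that, for every $G\ge C_0\beta^{-2}\log(2/\beta)$, every stationary policy satisfies $\pi(a)\le2\pi_\rf(a)$.
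\end{proposition}

This question does not depend on $G$. If the penalty is removed by setting $R=0$, then $\PG(a\mid\pi)=B(1-\pi(a))\ge1-\pi(a)$, because $\phi(m)\ge m/n$. In that case $\pi(a)\ge1-\beta$ for every $G$.

\subsection{Binary questions with stochastic rewards}

We return to two answers $a$ and $b$, now with arbitrary reward distributions. For $G=2$, only the margin matters. For larger groups, noise matters even if it never changes the outcome of a comparison. The proofs are in Appendix~\ref{app:noise}.

\paragraph{Margin one} Write $v=\min\{p,1-p\}$ and define
\begin{equation}
V_G(p)=\frac{v}{\sqrt n}\left(1-\frac{(2v)^n}{G}\right),\qquad H_\star(p)=\frac{V_G(p)}{p},\qquad H_\star(0)=\frac1{\sqrt n}.
\label{equ:V}
\end{equation}
Let $w_\star(\rho)$ be the root of (\ref{equ:root}) for $H=H_\star$.

\begin{theorem}
\label{thm:noise}
Let $G\ge2$, $\beta>0$ and $\rho\in(0,1)$. Consider binary questions with $r_a>r_b$ almost surely and $\pi_\rf(a)=\rho$. Every stationary policy of every such question satisfies $\pi(a)\ge w_\star(\rho)$. For every $\delta>0$, there is such a question, with bounded rewards, in which every stationary policy satisfies $\pi(a)\le w_\star(\rho)+\delta$. The value $w_\star(\rho)$ is strictly decreasing in $G$ and tends to $\rho$.
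\end{theorem}

The lower bound uses the independence of the samples. It compares any pair of reward distributions with a model in which one member of each group dominates the standard deviation, and then solves a variational problem in that model.

Since $H_\star(p)\le(1-p)/(p\sqrt n)$, the reference-free guarantee is at most $1/(1+\beta\sqrt{G-1})$. The loss is therefore visible at ordinary group sizes; see Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{l|cccccc}
$G$ & 2 & 8 & 64 & 256 & 625 & 626\\ \hline
Deterministic rewards, $w_\infty(0+)$ & 0.960 & 0.984 & 0.994 & 0.996 & 0.989 & 0\\
Two answers, margin one, $w_\star(0+)$ & 0.960 & 0.904 & 0.759 & 0.610 & 0.499 & 0
\end{tabular}
\caption{The best possible reference-free lower bounds on $\pi(a)$ for $\beta=0.04$, the default value quoted by \citet{vy}.}
\label{tab}
\end{table}

\paragraph{Smaller margins} Write $\gamma=1-2\varepsilon$, so that $\varepsilon$ is the probability that $a$ loses a comparison, with ties counted as one half. Define the strictly decreasing function
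$$
h(u)=\frac{(1-u)^n}{\sqrt n}-B(u).
$$

\begin{theorem}
\label{thm:margin}
Let $0\le\varepsilon<1/2$, and consider binary questions with margin at least $1-2\varepsilon$.
\begin{itemize}
\item[(i)] If $\beta<h(\varepsilon)$, every stationary policy satisfies $\pi(a)\ge(h(\varepsilon)-\beta)/(2n^{3/2})$.
\item[(ii)] If $\beta>h(\varepsilon)$, there are reward distributions for which every sufficiently small positive value of $\pi(a)$ is stationary for some reference policy.
\item[(iii)] If $\varepsilon>1-4^{-1/G}$, there are reward distributions for which every stationary policy satisfies $\pi(a)<\pi_\rf(a)$, for all $\beta$ and all reference policies.
\end{itemize}
In (ii) and (iii), the rewards can be bounded and can satisfy $\E[r_a]>\E[r_b]$.
\end{theorem}

For $G=2$, we have $h(\varepsilon)=\gamma$, which recovers the condition $\beta<\gamma$ in (\ref{equ:vy}). For large $G$, the zero of $h$ is asymptotic to $\lambda_*/G$, where $\lambda_*\approx0.631$ solves $\sum_{m\ge1}\sqrt m\,\lambda^m/m!=1$. At $G=64$, for example, winning $99\%$ of comparisons gives no reference-free guarantee for any $\beta$. An answer that wins $97\%$ of comparisons and has the higher mean reward can lose probability at every stationary policy.

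\section{Extensions}

We now ask whether another normalisation could do better. Call a measurable map from rewards in $[-1,1]^G$ to advantages an \emph{admissible rule} if it commutes with permutations and satisfies
$$
r_i\ge r_j\ \Rightarrow\ A_i\ge A_j,\qquad\sum_iA_i=0,\qquad\frac1G\sum_iA_i^2\le1.
$$
The last condition fixes the scale, since multiplying the advantages by a constant is the same as dividing $\beta$ by it. Stationary policies are again defined by (\ref{equ:stat}).

\paragraph{Continuous rules} The next theorem covers GRPO, shift-only normalisation, and division by the standard deviation plus a positive constant. It is proved in Appendix~\ref{app:rules}.

\begin{theorem}
\label{thm:rules}
Take any admissible rule that is continuous at every non-constant reward vector. Let $\beta>0$, $\rho\in(0,1)$, $\delta>0$ and $2\le k\le\infty$. Some question with at most $k$ deterministic reward values and $\pi_\rf(a)\ge\rho$ has a stationary policy with $\pi(a)\le w_k(\rho)+\delta$. Some binary question with margin one and $\pi_\rf(a)\ge\rho$ has a stationary policy with $\pi(a)\le w_\star(\rho)+\delta$.
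\end{theorem}

\paragraph{Discontinuous rules} Continuity cannot be dropped. First, standardise the indicators of $r_i=\max_jr_j$ in place of the rewards. For any deterministic rewards, this gives $\PG(a\mid\pi)=B(1-\pi(a))$, and hence $\pi(a)=w_2(\rho)\ge1-\beta$.

Second, consider the rank rule
$$
A_i=\sqrt{\frac{3}{G^2-1}}\ \sum_{j=1}^G\mathrm{sign}(r_i-r_j).
$$
Its mean square is one when there are no ties. Ties average the ranks and so cannot increase it, and the rule is admissible. If $a$ has margin at least $\gamma>0$ against every other answer, then
$$
\PG(a\mid\pi)\ge\sqrt{\frac{3n}{G+1}}\,\gamma\,(1-\pi(a))\ge\gamma\,(1-\pi(a)).
$$
The first bound in (\ref{equ:vy}) then holds for every group size and any number of answers.

\paragraph{Limitations} These are worst-case results, and approaching the exact constants uses rewards of widely differing magnitudes. They concern the probability of the best answer. The accompanying loss in mean reward can be small compared with the full reward range. For $G>2$ and margins below one, we have found the critical $\beta$, but not the best guarantee below it or the behaviour at equality.

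\appendix

\section{Advantages and stationary policies}
\label{app:basic}

\paragraph{Proof of Lemma~\ref{lem:z}} Put $x_j=r_1-r_j$ for $2\le j\le G$, and let $S=\sum_jx_j$ and $Q=\sum_jx_j^2$. In a non-constant group,
$$
A_1=\frac{S}{\sqrt{GQ-S^2}}=\mathrm{sign}(S)\,\phi(S^2/Q).
$$
Since $S^2\le nQ$, we have $|A_1|\le\phi(n)=\sqrt n$. In case (i), all $x_j$ are nonnegative, so $S^2/Q\ge S/\max_jx_j\ge m$. In case (ii), we may assume that $S<0$, and then $S^2\le(\sum_{j:x_j<0}x_j)^2\le mQ$.

For monotonicity, let $\bar r$ be the mean of $r_2,\ldots,r_G$, and put $t=r_1-\bar r$ and $W=\sum_{j\ge2}(r_j-\bar r)^2$. Then $S=nt$ and $Q=nt^2+W$, so
\begin{equation}
A_1=\frac{nt}{\sqrt{nt^2+GW}}.
\label{equ:lip}
\end{equation}
This is nondecreasing in $t$. If $W>0$, its slope is at most $n/\sqrt{GW}\le\sqrt{n/W}$. \qed

\paragraph{Existence} The map
$$
\pi(o)\ \mapsto\ \frac{\pi(o)\left(\sqrt n+\PG(o\mid\pi)\right)+\beta\pi_\rf(o)}{\sqrt n+\beta}
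$$
is a continuous map of the simplex to itself. By Brouwer's theorem it has a fixed point, and its fixed points solve (\ref{equ:stat}). Every solution has full support, since $\pi_\rf$ does.

\paragraph{A bound on $B$} The identity $\binom nm\frac{m}{G-m}=\binom n{m-1}$ gives $\E[\phi(K)^2]=\frac{u}{1-u}(1-u^n)$ for $K\sim\mathrm{Bin}(n,u)$ and $u<1$. Hence
\begin{equation}
B(u)\le\sqrt{u/(1-u)}.
\label{equ:Bupper}
\end{equation}

\section{Deterministic rewards}
\label{app:det}

\subsection{Proof of Theorem~\ref{thm:det}}

Until the last paragraph, $k$ is finite.

\paragraph{Properties of $H_k$} Writing $F_l=p+(1-p)t_l$ expresses $H_k(p)$ as the minimum of a jointly continuous function over a fixed compact set. So $H_k$ is continuous, and clearly $H_k(1)=0$.

The function $C(x,y)$ is strictly decreasing in $x\in[0,y]$ and vanishes at $x=y$. Given $p'>p$, replace each $F_l$ in a minimiser for $p$ by $\max\{F_l,p'\}$. No term of the sum increases, and the first term with $F_l>p$ decreases strictly. So $H_k$ is strictly decreasing.

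\paragraph{The lower bound} Number the outputs $1,2,\ldots$ in decreasing order of reward, so that $a=1$. Put $F_l=\sum_{i\le l}\pi(i)$ for $l\le k$. Let $M=0$ if $o_2=\cdots=o_G=1$. Otherwise, let $M$ be the multiplicity of the largest index among $o_2,\ldots,o_G$.

With probability $F_l^n$, all these indices are at most $l$. Given this, the number equal to $l$ is $\mathrm{Bin}(n,1-F_{l-1}/F_l)$. As $\phi(0)=0$, Lemma~\ref{lem:z}(i) gives
\begin{equation}
\PG(a\mid\pi)\ge\E_\pi[\phi(M)]=\sum_{l=2}^kC(F_{l-1},F_l)\ge H_k(\pi(a)).
\label{equ:M}
\end{equation}
By Section~\ref{sec:reduction}, every stationary policy has $\pi(a)\ge w_k(\rho)$.

\paragraph{The construction} Let $p^*=w_k(\rho)$. Take a minimiser in (\ref{equ:Hk}) for $p^*$ and delete repeated entries. What remains is the distribution function of a policy $\pi^*$ with full support on $\{1,\ldots,j\}$, where $2\le j\le k$. It satisfies $\pi^*(1)=p^*$ and $\E_{\pi^*}[\phi(M)]=H_k(p^*)$.

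Give output $l$ the reward $-L^l$. As $L\to\infty$, the advantages in any group converge to those of the vector that equals $-1$ where the index is largest and $0$ elsewhere. Denote these limits by $\bar A_i$, and put $\Pbar(l\mid\pi)=\E[\bar A_1\mid o_1=l]$. There are finitely many possible groups, so $\PG\to\Pbar$ uniformly in $\pi$.

If another member has a larger index than $o_1$, then $\bar A_1=\phi(M)$. Otherwise $\bar A_1\le0$, with equality if $o_1=1$. Hence, for every $l$,
$$
\Pbar(l\mid\pi^*)\le\Pbar(1\mid\pi^*)=H_k(p^*)=\beta(1-\rho/p^*)<\beta.
$$
Define $\pi_\rf(l)=\pi^*(l)(1-\Pbar(l\mid\pi^*)/\beta)$. These numbers are positive and sum to one, and $\pi_\rf(1)=\rho$. By construction, $\pi^*$ solves the \emph{limit system}, that is, (\ref{equ:stat}) with $\Pbar$ in place of $\PG$.

\paragraph{The limit system has no other solution} Let $\pi$ be a solution, with distribution function $F$, and fix $i<j$. In $\E[\bar A_1;\,o_1\le i]$, the groups whose indices are all at most $i$ contribute zero, by symmetry and because advantages sum to zero. In the remaining groups, $\bar A_1=\phi(M)$. Summing the first $i$ equations therefore gives
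\begin{equation}
\beta\sum_{l\le i}\pi_\rf(l)=F_i\Big(\beta-\sum_{l>i+1}C(F_{l-1},F_l)\Big)-F_i\,C(F_i,F_{i+1}).
\label{equ:tri}
\end{equation}
With $s=x/y$, we have
$$
x\,C(x,y)=y^G\sum_{m=0}^G\binom Gm\frac{\sqrt{m(G-m)}}{G}(1-s)^ms^{G-m}.
$$
A Bernstein polynomial with a concave coefficient sequence is concave. So, for fixed $F_{i+1},\ldots,F_j$, the right-hand side of (\ref{equ:tri}) is convex in $F_i\in[0,F_{i+1}]$ and vanishes at zero. It takes each positive value at most once. Starting from $F_j=1$, the equations thus determine $F_{j-1},\ldots,F_1$ in turn, and $\pi=\pi^*$.

Any limit point of stationary policies as $L\to\infty$ solves the limit system. By compactness, all stationary policies lie within $\delta$ of $\pi^*$ once $L$ is large.

\paragraph{The case $k=\infty$} We have $\mathbb{P}[M\ge1]=1-p^n$ and $\phi(1)=1/\sqrt n$. If the mass $1-p$ is spread evenly over $k-1$ outputs, then $\mathbb{P}[M\ge2]\le\binom n2/(k-1)$. Therefore
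$$
H_\infty\le H_k\le H_\infty+\frac{\sqrt n}{k-1}\binom n2.
$$
It follows that $w_k(\rho)\ge w_\infty(\rho)$ and $w_k(\rho)\to w_\infty(\rho)$. Both claims for $k=\infty$ follow. \qed

\subsection{Proof of Theorem~\ref{thm:logs}}

The function $C$ is homogeneous of degree $n$. Fixing the last increment $u$ in the definition of $H_{k+1}(0)$ gives
$$
b_2=n,\qquad b_{k+1}=\min_{0\le u\le1}\left\{\sqrt n\,B(u)+(1-u)^nb_k\right\}.
$$
Taking $u=0$ and using $H_k\ge H_\infty$, we see that $1\le b_k\le n$. Put $\ell=\log b_k$, so that $\ell^2\le(\log n)^2\le n$. Write $(1-u)^n=e^{-t}$ with $t\in[0,\infty]$.

For the upper bound, take $t=\ell$. By (\ref{equ:Bupper}) and $e^x-1\le x+x^2$ on $[0,1]$,
$$
b_{k+1}\le\sqrt{n(e^{\ell/n}-1)}+1\le\sqrt{\ell+1}+1\le\sqrt\ell+2.
$$

For the lower bound, we may assume that $\ell>4$. Put $t_0=\ell-\sqrt\ell$. If $t\le t_0$, then $e^{-t}b_k\ge e^{\sqrt\ell}\ge\sqrt\ell$. If $t>t_0$, the mean of $K\sim\mathrm{Bin}(n,u)$ satisfies
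$$
\lambda=nu\ge n(1-e^{-t_0/n})\ge t_0-\frac{t_0^2}{2n}\ge t_0-1.
$$
We have $\sqrt n\,\phi(K)\ge\sqrt K$ and $\E[K^2]\le\lambda+\lambda^2$. H\"older's inequality then gives
$$
\sqrt n\,B(u)\ge\E[\sqrt K]\ge\frac{\E[K]^{3/2}}{\E[K^2]^{1/2}}\ge\frac{\lambda}{\sqrt{1+\lambda}}\ge\sqrt{1+\lambda}-1\ge\sqrt{t_0}-1\ge\sqrt\ell-2.
$$
This proves that $|b_{k+1}-\sqrt{\log b_k}|\le2$. The asymptotics follow by induction on $k$.

For the last claim, note that $b_{k+1}\le\log b_k$ if $b_k\ge e^4$, and $b_{k+1}\le4$ if $b_k\le e^4$. So $b_k\le4$ for some $k\le\log^*G+O(1)$. Conversely, put $y_k=\log^{(k-2)}n$. Since $\frac12\sqrt y-2\ge y^{1/4}$ for $y>256$, induction gives $b_k\ge y_k^{1/4}>4$ for as long as $y_k>256$. This holds up to $k=\log^*G-O(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:three}}

Number the outputs as before. At a stationary policy, write $P_l=\PG(l\mid\pi)$ and $u=\pi(3)$. As $P_3\le0$, we have $u\le1/4$. Lemma~\ref{lem:z}(ii) and (\ref{equ:Bupper}) give $P_3\ge-B(1-u)\ge-u^{-1/2}$. Therefore
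$$
\frac14\le u+\frac{\sqrt u}{\beta}\le\frac{3\sqrt u}{2\beta},\qquad\hbox{so}\qquad u\ge\frac{\beta^2}{36}.
$$
By monotonicity, $P_1\ge P_2$. Adding the first two stationarity equations gives $\beta(1/4-u)\ge(1-u)P_2$, so $P_2\le\beta/4$.

It remains to bound $P_1-P_2$. Let $K$ count the penalised outputs among $o_2,\ldots,o_G$. In (\ref{equ:lip}), we have $W\ge R^2K(n-K)/n$. If $0<K<n$, raising $r_1$ from $0$ to $1$ thus raises $A_1$ by at most $R^{-1}\sqrt{n/K+n/(n-K)}$. Also
$$
\E[n/K;\,K\ge1]\le2n\,\E[1/(K+1)]\le2/u,
$$
and likewise $\E[n/(n-K);\,K<n]\le2/(1-u)$. By the Cauchy--Schwarz inequality,
$$
P_1-P_2\le\frac1R\sqrt{\frac{2}{u(1-u)}}+2\sqrt n\left((1-u)^n+u^n\right)\le\frac{10}{R\beta}+4\sqrt n\,e^{-n\beta^2/36}.
$$
Each of the last two terms is at most $\beta/8$ under the hypotheses, if $C_0$ is large enough. So $P_1\le\beta/2$, and (\ref{equ:stat}) gives $\pi(a)\le2\pi_\rf(a)$. \qed

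\section{Binary questions with stochastic rewards}
\label{app:noise}

We identify a policy with $p=\pi(a)$. Let $T=\sum_{i:o_i=a}A_i$, so that $p\,\PG(a\mid p)=\E[T]/G$. Let $D_i$ be the number of members of the group whose output differs from $o_i$.

\subsection{Proof of Theorem~\ref{thm:noise}}

\paragraph{Properties of $H_\star$} We can write $V_G(p)=n^{-1/2}\int_0^v(1-(2x)^n)\,dx$. Its derivative in $p$ is strictly decreasing on $[0,1]$, and $V_G(0)=V_G(1)=0$. Hence $H_\star$ is continuous and strictly decreasing, with $H_\star(1)=0$.

The ratio $(1-s^{n+1})/(1-s^n)$ increases on $[0,1)$. So $V_{G+1}(p)/V_G(p)$ is largest at $v=1/2$. There $V_G=\sqrt n/(2(n+1))$, which is strictly decreasing in $n\ge1$. Thus $H_\star(p)$ is strictly decreasing in $G$ for $0<p<1$, and so is $w_\star(\rho)$. Since $H_\star\le1/\sqrt n$, the limit of $w_\star(\rho)$ is $\rho$.

\paragraph{Reduction to one dominant member} The rewards $r_a$ and $r_b$ are independent and $r_a>r_b$ almost surely. So there is a constant $\tau$ with $r_a\ge\tau\ge r_b$ almost surely. Put $y_i=|r_i-\tau|$. Then
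$$
\sum_{i:o_i=a}\big(r_i-\mathrm{mean}(r)\big)=\frac1G\sum_{i:o_i=a}\ \sum_{j:o_j=b}(y_i+y_j)=\frac1G\sum_iy_iD_i.
$$
The standard deviation is a shift-invariant seminorm, and it equals $\sqrt n/G$ on each coordinate vector. Hence $\mathrm{std}(r)\le(\sqrt n/G)\sum_iy_i$. In a group containing both answers, we obtain
\begin{equation}
T\ge\frac1{\sqrt n}\sum_i\frac{y_i}{\sum_jy_j}\,D_i.
\label{equ:luce}
\end{equation}
In any other group, $T$ and all $D_i$ are zero.

Let $E_i$ be independent standard exponential variables, and put $Z_i=y_i/E_i$. Let $U_i$ be the probability integral transform of $Z_i$ under its unconditional law, randomised independently at any atom. The pairs $(o_i,U_i)$ are then independent and identically distributed, and $U_i$ is uniform on $[0,1]$. Almost surely, $Z_i>Z_j$ implies $U_i>U_j$.

Let $I$ be the index of the largest $U_i$. Given a group with $\sum_jy_j>0$, we have $I=i$ with probability $y_i/\sum_jy_j$. So (\ref{equ:luce}) yields $\E[T]\ge\E[D_I]/\sqrt n$.

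\paragraph{The variational problem} Let $F(u)=\mathbb{P}[o_1=a,\,U_1\le u]$, which is Lipschitz, and put $\Phi(u)=F(u)(u-F(u))$. Conditioning on $U_1=u$ gives
$$
\frac{\E[D_I]}{Gn}=\mathbb{P}[I=1,\,o_1\ne o_2]=\int_0^1u^{n-1}\big(F'(u)(u-F(u))+(1-F'(u))F(u)\big)\,du=\int_0^1u^{n-1}\Phi'(u)\,du.
$$
The nonnegative numbers $F(u)$ and $u-F(u)$ sum to $u$, and they are at most $p$ and $1-p$ respectively. Therefore $\Phi\le\Phi^*$, where
$$
\Phi^*(u)=u^2/4\quad\hbox{for }u\le2v,\qquad\Phi^*(u)=v(u-v)\quad\hbox{for }u\ge2v.
$$
The two functions agree at $0$ and at $1$, and $u^{n-1}$ is nondecreasing. Integration by parts shows that replacing $\Phi$ by $\Phi^*$ cannot increase the integral. Thus
$$
p\,\PG(a\mid p)\ge\sqrt n\int_0^1u^{n-1}\min\{u/2,v\}\,du=V_G(p).
$$
By Section~\ref{sec:reduction}, every stationary policy has $p\ge w_\star(\rho)$.

\paragraph{The construction} Put $p^*=w_\star(\rho)$, $v=\min\{p^*,1-p^*\}$ and $\alpha=v/(1-v)$. The \emph{minority answer} is $a$ if $p^*\le1/2$, and $b$ otherwise. Each draw of an answer carries a random exponent $U$. For the minority answer, $U$ is uniform on $[0,2v]$. For the other answer, it is uniform on $[0,2v]$ with probability $\alpha$, and uniform on $[2v,1]$ otherwise. The reward is $L^U$ for $a$ and $-L^U$ for $b$.

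As $L\to\infty$, the member $I$ with the largest exponent dominates, and $T\to D_I/\sqrt n$ almost surely. The function $\PG(a\mid p)$ is a polynomial in $p$ of degree at most $n$, whose Bernstein coefficients converge by bounded convergence. So it converges uniformly to a limit $\Pbar(p)$, and $\sqrt n\,p\,\Pbar(p)=\mathbb{P}[o_1\ne o_I]$.

Let $x$ be the probability of the minority answer under the policy $p$. Put $s=x+\alpha(1-x)$, which is the probability that $U\le2v$. We split according to whether some exponent exceeds $2v$. If one does, $o_I$ is not the minority answer. If none does, the outputs are independent of the exponents. This gives
$$
\sqrt n\,p\,\Pbar(p)=x(1-s^n)+\frac{2n}{G}\,\alpha x(1-x)s^{n-1}.
$$
At $p=p^*$ we have $x=v$ and $s=2v$, and so $\Pbar(p^*)=H_\star(p^*)$.

We claim that $\Pbar$ is nonincreasing on $[p^*,1]$. If the minority answer is $b$, then $x=1-p$ and $1-s=(1-\alpha)p$. Hence
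$$
\sqrt n\,\Pbar(p)=x(1-\alpha)(1+s+\cdots+s^{n-1})+\frac{2n}{G}\,\alpha xs^{n-1},
$$
which is nondecreasing in $x$. If the minority answer is $a$, then $x=p$ and
$$
\sqrt n\,\Pbar'(p)=-n(1-\alpha)s^{n-1}-\frac{2n\alpha}{G}s^{n-1}+\frac{n(n-1)}{G}(1-\alpha)s^{n-2}\cdot2\alpha(1-p).
$$
For $p\ge p^*$, we have $\alpha(1-p)\le p$, so $2\alpha(1-p)\le s$. The first term then outweighs the third, which proves the claim.

As $L\to\infty$, any limit point $p$ of stationary policies satisfies $\beta(p-\rho)=p\,\Pbar(p)$. For $p>p^*$, however, $\beta(1-\rho/p)>\Pbar(p^*)\ge\Pbar(p)$. So every stationary policy has $p\le p^*+\delta$ once $L$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:margin}}

\paragraph{A supporting line} Suppose that $h(\varepsilon)>0$, and put $\kappa=-h'(\varepsilon)$. We claim that
\begin{equation}
\kappa\ge2/\sqrt n\qquad\hbox{and}\qquad h(u)\ge h(\varepsilon)-\kappa(u-\varepsilon)\quad\hbox{for all }u\in[0,1].
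\label{equ:tangent}
\end{equation}
For $n=1$, this holds because $h(u)=1-2u$. Let $n\ge2$. Differentiating the Bernstein polynomial $h$ gives
$$
-h'(u)=n\sum_{j=0}^{n-1}d_j\binom{n-1}{j}u^j(1-u)^{n-1-j},
$$
where $d_0=2/\sqrt n$ and $d_j=\phi(j+1)-\phi(j)>0$ for $j\ge1$. The function $\phi'(x)=\frac G2x^{-1/2}(G-x)^{-3/2}$ is log-convex, and hence convex. So the sequence $\int_j^{j+1}\phi'$ is convex. It remains convex when its first term is raised from $1/\sqrt n$ to $d_0$. It follows that $h'$ is concave.

Put $z=(1-\varepsilon)^n$. Since $B(\varepsilon)\ge(1-z)/\sqrt n$, we have $h(\varepsilon)\le(2z-1)/\sqrt n$. Keeping only the term $j=0$ above,
$$
\kappa(1-\varepsilon)\ge2z\sqrt n\ge\sqrt n+n\,h(\varepsilon)>\sqrt n+h(\varepsilon).
$$
In particular, $\kappa>\sqrt n\ge2/\sqrt n$.

Let $g(u)=h(u)-h(\varepsilon)+\kappa(u-\varepsilon)$. Then $g(\varepsilon)=g'(\varepsilon)=0$, and $g(1)>0$ because $h(1)=-\sqrt n$. So the concave function $g'$ is positive somewhere in $(\varepsilon,1)$. It is therefore nonpositive on $[0,\varepsilon]$, while on $[\varepsilon,1]$ it is first nonnegative and then possibly negative. Thus $g\ge\min\{g(\varepsilon),g(1)\}=0$, which proves (\ref{equ:tangent}).

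\paragraph{Part (i)} Consider a group with $o_1=a$ and all other outputs equal to $b$. Given $r_1$, put $u=\mathbb{P}[r_b>r_1\mid r_1]$ and $t=\mathbb{P}[r_b=r_1\mid r_1]$. Both parts of Lemma~\ref{lem:z} together give
$$
\E[A_1\mid r_1]\ge\frac{(1-u)^n-t^n}{\sqrt n}-B(u)\ge h(u)-\frac{t}{\sqrt n}\ge h(\varepsilon)-\kappa\left(u+\frac t2-\varepsilon\right).
$$
The margin condition says that $\E[u+t/2]\le\varepsilon$. Hence $\PG(a\mid0)\ge h(\varepsilon)$.

Under the policy $p$, another output equals $a$ with probability at most $np$. So $\PG(a\mid p)\ge h(\varepsilon)-2n^{3/2}p$. Stationarity requires $\PG(a\mid p)<\beta$, and (i) follows.

\paragraph{Part (ii)} Let $r_a=0$. Let $r_b=L^2$ with probability $\varepsilon$, and otherwise let $r_b=-L^U$ with $U$ uniform on $[0,1]$. The margin is $1-2\varepsilon$.

Take a group as in part (i), and let $K$ of its rewards equal $L^2$. As $L\to\infty$, $A_1$ tends almost surely to $-\phi(K)$ if $K\ge1$, and to $1/\sqrt n$ if $K=0$. So $\PG(a\mid0)\to h(\varepsilon)$, and we fix $L$ with $\PG(a\mid0)<\beta$. For all small $p>0$, the number $p(1-\PG(a\mid p)/\beta)$ lies in $(0,1)$. Taking it as $\pi_\rf(a)$ makes $p$ stationary.

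\paragraph{Part (iii)} Let $U$ be uniform on $[0,1]$. Put $\chi(U)=1$ if $U\le\sqrt{1-\varepsilon}$, and $\chi(U)=-1$ otherwise. For $L>1$, give $a$ the reward $\chi(U)L^U$ and $b$ the reward $-\chi(U)L^U$. Then $a$ wins a comparison exactly when both exponents are at most $\sqrt{1-\varepsilon}$. So the margin is $1-2\varepsilon$.

As $L\to\infty$, we have $T\to\chi(U_I)D_I/\sqrt n$ almost surely, where $I$ has the largest exponent. The exponents are independent of the outputs. Given that $j$ outputs equal $a$, with $1\le j\le n$, the expectation of $T$ therefore tends to
$$
\left(2(1-\varepsilon)^{G/2}-1\right)\frac{2j(G-j)}{G\sqrt n}<0.
$$
Fix $L$ so that these $n$ conditional expectations are all negative. Then $\PG(a\mid p)<0$ for all $p\in(0,1)$, and (\ref{equ:stat}) gives $p<\pi_\rf(a)$.

\paragraph{The mean rewards} In either construction, replace $r_a$ by $3L^2/\eta$ with a small probability $\eta$. Then $\E[r_a]\ge2L^2>\E[r_b]$, and the margin does not decrease. Advantages are bounded, so the finitely many strict inequalities used above persist for small $\eta$. \qed

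\paragraph{The zero of $h$} For $\varepsilon<1$, the sign of $h(\varepsilon)$ is that of
$$
1-\sum_{m=1}^n\binom nm\sqrt n\,\phi(m)\left(\frac{\varepsilon}{1-\varepsilon}\right)^m.
$$
Put $\varepsilon/(1-\varepsilon)=\lambda/n$. Since $\sqrt n\,\phi(m)\le m$, dominated convergence shows that the sum tends to $\sum_{m\ge1}\sqrt m\,\lambda^m/m!$. This gives the asymptotic value $\lambda_*/G$. For $G=64$ and $\varepsilon=0.01$, the first four terms exceed $0.636$, $0.284$, $0.072$ and $0.012$. Their sum exceeds one, so $h(0.01)<0$.

\section{Continuous advantage rules}
\label{app:rules}

We prove Theorem~\ref{thm:rules}. An admissible rule vanishes on constant vectors. On a two-valued vector, symmetry and the zero-sum condition make its advantages a multiple of GRPO's. The other two conditions place the multiplier in $[0,1]$.

Given $J$ and $\eta>0$, choose $1=x_J>x_{J-1}>\cdots>x_1>0$ as follows. Once $x_l$ is fixed, there are finitely many non-constant vectors in $\{0,x_l\}^G\cup\{0,-x_l\}^G$. By continuity, we can take $x_{l-1}$ so small that moving the entries of any of them by at most $x_{l-1}$ changes each advantage by at most $\eta$.

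\paragraph{Deterministic rewards} Since $w_k\to w_\infty$, we may take $k$ finite. Choose $p<1$ with $w_k(\rho)<p\le w_k(\rho)+\delta$, and then $\eta$ with $H_k(p)+\eta<\beta(1-\rho/p)$. Let $\pi$ be the policy on $J\le k$ outputs given by a minimiser for $H_k(p)$, with repeated entries deleted. Give output $l$ the reward $-x_l$.

Define $M$ as in Appendix~\ref{app:det}. If another member has a larger index than $o_1$, then $A_1\le\phi(M)+\eta$. Otherwise $A_1\le\eta$. By the identity in (\ref{equ:M}),
$$
\PG(l\mid\pi)\le H_k(p)+\eta<\beta(1-\rho/p)\quad\hbox{for every }l.
$$
So (\ref{equ:stat}) defines a reference policy of full support, with $\pi_\rf(a)\ge\rho$, for which $\pi$ is stationary.

\paragraph{Margin one} Choose $p<1$ with $w_\star(\rho)<p\le w_\star(\rho)+\delta$, so that $V_G(p)<\beta(p-\rho)$. Use the exponents $U$ from the construction for Theorem~\ref{thm:noise}, with $p$ in place of $p^*$. Give $a$ the reward $x_{\lceil JU\rceil}$ and $b$ the reward $-x_{\lceil JU\rceil}$.

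Under the policy $p$, the exponent is uniform on $[0,1]$. So the indices $\lceil JU_i\rceil$ in a group are distinct except with probability at most $\binom G2/J$. When they are distinct, $T\le D_I/\sqrt n+G\eta$. In all cases, admissibility gives $0\le T\le G$. Therefore
$$
0\le p\,\PG(a\mid p)\le V_G(p)+\eta+\frac1J\binom G2<\beta(p-\rho)
$$
for large $J$ and small $\eta$. The choice $\pi_\rf(a)=p-p\,\PG(a\mid p)/\beta$ lies in $[\rho,p]$ and makes $p$ stationary. \qed

\end{document}
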